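\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Zero-Profit Proof that Taxes and Subsidies\\ Implement Linear Constraints in Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Fisher market, buyers spend fixed budgets on divisible items in limited supply. Peysakhovich, Kroer and Usunier showed that a designer can impose linear constraints on the equilibrium allocation by charging the Lagrange multipliers of a constrained Eisenberg--Gale program as taxes and subsidies. We give a one-paragraph proof of this theorem for the same concave homogeneous valuations and the same constraints. Earlier arguments first show that budgets balance, by Euler's identity or by a perturbation, and then show that bundles are optimal. We get both conclusions from one fact: if a function that is homogeneous of degree one attains a maximum, that maximum is zero. The resulting inequality also characterizes tax-subsidy equilibria, and this yields the online version of the theorem.
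\end{abstract}

\section{Introduction}
Prices let a designer steer a market without telling anyone what to buy. An advertising platform, for example, may want job ads to reach two groups of users equally while leaving each advertiser free to spend their budget. \citet{pku} show that in Fisher markets such linear requirements can be met with taxes and subsidies. The designer adds the requirements to the Eisenberg--Gale (EG) convex program and charges each purchase for its effect on them, at rates given by the Lagrange multipliers. This is their Proposition~1, and it is the theorem we reprove.

What must be shown is that each buyer would choose the bundle that the program assigns to them. This is usually split into two claims: the bundle costs exactly the budget, and no affordable bundle is better. The first is proved by calculus and is then used in a separate proof of the second.

We show that the split is unnecessary. Think of the buyer as a firm that turns items and money into utility and sells the utility at a fixed rate. The conditions that define the multipliers say that the assigned bundle maximizes this firm's profit. The firm has constant returns to scale, so its maximum profit is zero. That the assigned bundle breaks even is the first claim. That no bundle does better than break even is the second.

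The complete proof is Appendix~\ref{app:main}. It starts from the same multiplier conditions as the original proof, evaluates one function at two points, and cites no result. The rest of the paper is not needed for it. There we treat the online setting, and we derive the theorem also when multipliers are defined by duality and the base prices have to be constructed.

\section{Related Work}
The link between Fisher equilibria and convex programming is due to \citet{eg} for linear utilities and to \citet{eisenberg} for concave homogeneous ones. See \citet{cole} for the quasi-linear program. \citet{echenique} use personalized prices built from constraints in pseudo-markets.

Two earlier proofs are closest to ours. \citet{pku} multiply the stationarity conditions by the allocation, sum them, and apply the generalized Euler identity of \citet{yang} to balance the budget. A chain of concavity estimates then gives optimality. \citet[Appendix~A.1]{gao} give an elementary proof for markets without added constraints, which adapts readily to the present setting and is the simplest earlier argument we know. They maximize the logarithmic Lagrangian buyer by buyer, balance the budget by rescaling the bundle by a factor close to one, and then compare Lagrangian values. \citet{tao} likewise differentiate along a ray to balance budgets in markets with production.

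Compared with the first proof, we drop the summation, the cited identity and the concavity estimates. The second proof is already short, so the gain is smaller: we drop the passage to the logarithmic Lagrangian and the perturbation, and one argument replaces two.

Our ingredients are classical. Zero profit under constant returns is a textbook fact \citep[Chapter~3]{debreu}, and the doubling argument behind it is also a standard way to prove Euler's identity for supergradients. The rate at which utility is sold appears as a utility price in \citet{nesterov} and as a pacing multiplier in \citet{conitzer}. It is also known that, for homogeneous utilities, maximizing budget-weighted log utility minus cost gives ordinary demand \citep{goktas,garg}, and this underlies Lemma~\ref{lem:taxed}. Our contribution is only the shortcut: applied to the buyer's whole profit, the doubling argument proves the whole theorem.

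\section{Fisher Markets}
There are $n$ buyers and $m$ divisible items, each in unit supply. Buyer $i$ has a budget $B_i>0$ and a valuation $v_i:\R^m_+\to\R$ that is concave, continuous and homogeneous of degree one. In particular $v_i(0)=0$. Valuations need not be differentiable or monotone.

A \textbf{bundle} $z_i=(x_i,\delta_i)\in\R^m_+\times\R_+$ consists of items and leftover money. Its utility is $u_i(z_i)=v_i(x_i)+\delta_i$, which is again homogeneous of degree one. At prices $q\in\R^m$ the buyer chooses among the bundles with $q^\top x_i+\delta_i=B_i$. The \textbf{demand} $D_i(q)$ consists of the item vectors $x_i$ of the best such bundles.

Let $Z$ be the set of profiles $z=(z_1,\dots,z_n)$ of bundles with $\sum_i x_i\le\one$. The EG objective is
\[
F(z)=\sum_i\big(B_i\log u_i(z_i)-\delta_i\big),
\]
where $\log u=-\infty$ for $u\le0$.

\section{Implementing Constraints with Prices}
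A \textbf{price intervention} is a matrix $\bar p\in\R^{n\times m}$ with rows $\bar p_i$. Given base prices $p\in\R^m_+$, the cost of a bundle to buyer $i$ is
\[
c_i(z_i)=(p+\bar p_i)^\top x_i+\delta_i .
\]
The triple $(x,p,\bar p)$ is a \textbf{tax-subsidy equilibrium} if
\begin{enumerate}
\item $x_i\in D_i(p+\bar p_i)$ for every buyer $i$, and
\item $\sum_i x_{ij}\le1$ for every item $j$, with equality when $p_j>0$.
\end{enumerate}
Condition~2 is the clearing condition that \citet{pku} prove. Their displayed definition has $p_j+\bar p_{ij}>0$ in place of $p_j>0$. The two agree when all items are sold, but in general the theorem is false under the displayed wording (Appendix~\ref{app:examples}).

The designer wants $K_1$ linear inequalities and $K_2$ linear equalities to hold. The constrained EG program is
\begin{equation}\label{eq:eg}
\max_{z\in Z}\ F(z)\quad\text{s.t.}\quad A_1x\le b_1,\quad A_2x=b_2 .
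\end{equation}
We stack the constraints as $A=(A_1,A_2)$ and $b=(b_1,b_2)$, and let $\Lambda=\R^{K_1}_+\times\R^{K_2}$.

Let $z^*$ solve \eqref{eq:eg}. Money is unconstrained, so the optimal value is finite and each $u_i^*=u_i(z_i^*)$ is positive. Put $\beta_i=B_i/u_i^*$. As in \citet{pku}, $\lambda^*\in\Lambda$ is a vector of \textbf{Lagrange multipliers} at $z^*$ if the KKT conditions hold. This means that there are multipliers $p,\mu_i,\nu_i\ge0$ for the supply and sign constraints, and supergradients $g_i$ of $v_i$ at $x_i^*$, such that for all $i$
\begin{gather}
p+(A^\top\lambda^*)_i=\beta_ig_i+\mu_i,\qquad 1=\beta_i+\nu_i,\label{eq:stat}\\
\mu_i^\top x_i^*=\nu_i\delta_i^*=p^\top\Big(\one-\sum_k x_k^*\Big)=\lambda^{*\top}(b-Ax^*)=0.\label{eq:slack}
\end{gather}
By definition, $g_i$ is a supergradient when $x_i^*$ maximizes $v_i(x_i)-g_i^\top x_i$ over $\R^m_+$.

\begin{prop}[\citealp{pku}, Proposition~1]\label{prop:main}
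Let $z^*=(x^*,\delta^*)$ solve \eqref{eq:eg} with Lagrange multipliers $\lambda^*$, and let $\bar p^*=A^\top\lambda^*$, that is,
\[
\bar p^*_{ij}=\sum_{k=1}^{K_1}A_{1kij}\lambda^*_{1k}+\sum_{k=1}^{K_2}A_{2kij}\lambda^*_{2k}.
\]
Then $(x^*,p,\bar p^*)$ is a tax-subsidy equilibrium for some $p$, and $A_1x^*\le b_1$, $A_2x^*=b_2$.
\end{prop}

The proof is in Appendix~\ref{app:main}. The idea is that $z_i^*$ maximizes the profit $\beta_iu_i-c_i$. A loss could be avoided by taking the zero bundle, and a gain could be doubled. So the maximum is zero, which is the \textbf{break-even inequality}
\begin{equation}\label{eq:be}
B_i\,\frac{u_i(z_i)}{u_i^*}\le c_i(z_i),\qquad\text{with equality at } z_i=z_i^*.
\end{equation}
Both the cost and the optimality of $z_i^*$ can be read off from it.

As in the original statement, the multipliers are given. They always exist for linear valuations, where the objective is smooth and the constraints are polyhedral. For general valuations this hypothesis cannot be removed (Appendix~\ref{app:examples}).

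\section{Computing the Interventions Online}
A designer who does not know the valuations can adjust the intervention over time. In the online price intervention computation (OPIC) algorithm of \citet{pku}, the designer starts from any $\lambda^0\in\Lambda$. In period $t$ they post $\bar p^t=A^\top\lambda^t$, observe an equilibrium allocation $x^t$, and set
\[
\lambda^{t+1}=\Pi_\Lambda\big(\lambda^t+\gamma_t(Ax^t-b)\big),
\]
where $\gamma_t\ge0$ and $\Pi_\Lambda$ is Euclidean projection onto $\Lambda$.

Let $F^*$ be the value of \eqref{eq:eg}, and let $d(\lambda)=\sup_{z\in Z}\{F(z)-\lambda^\top(Ax-b)\}$. Substituting a solution of \eqref{eq:eg} shows that $d\ge F^*$ on $\Lambda$. Call $\lambda\in\Lambda$ \textbf{optimal} if $d(\lambda)=F^*$. This is the definition of multipliers by duality.

\begin{prop}[\citealp{pku}, Proposition~2]\label{prop:opic}
Suppose that an optimal $\lambda$ exists, that $\sum_t\gamma_t=\infty$ and that $\sum_t\gamma_t^2<\infty$. Then, whichever equilibria are observed, $\lambda^t$ converges to an optimal $\lambda^\infty$, and so $\bar p^t\to A^\top\lambda^\infty$.
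\end{prop}

The proof is the usual analysis of the subgradient method \citep{bertsekas}. It requires an equilibrium to exist in each period, and it requires every equilibrium to attain the supremum defining $d(\lambda^t)$. The following lemma gives both, again through \eqref{eq:be}.

\begin{lemma}\label{lem:taxed}
For every $\bar p$, the function $F_{\bar p}(z)=F(z)-\sum_i\bar p_i^\top x_i$ attains its maximum on $Z$. A profile $z^*=(x^*,\delta^*)$ is a maximizer if and only if, for some $p$, the triple $(x^*,p,\bar p)$ is a tax-subsidy equilibrium with leftover money $\delta^*$.
\end{lemma}

The lemma also shows that Proposition~\ref{prop:main} holds under either definition of multipliers.

\begin{cor}\label{cor:dual}
The conclusion of Proposition~\ref{prop:main} holds for every solution $z^*$ of \eqref{eq:eg} and every optimal $\lambda^*$.
\end{cor}

The proofs are in Appendix~\ref{app:opic}.

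\section{Conclusion and Future Directions}
The multipliers of the constrained EG program work as taxes and subsidies because they make each buyer a profit maximizer with constant returns, and such a buyer must break even. This is the only use of homogeneity in the proof of Proposition~\ref{prop:main}. Without it the maximum profit can be positive, and it equals the amount by which the assigned bundle costs less than the budget. It would be useful to bound this amount under the parity and floor constraints used in practice.

\appendix

\section{Proofs}
\subsection{Constructing the Taxes and Subsidies}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $p$ to be the supply multipliers. The constraints hold by feasibility, and the market clears by \eqref{eq:slack}. Fix a buyer $i$ and let $\pi=\beta_iu_i-c_i$. By \eqref{eq:stat},
\[
\pi(x_i,\delta_i)=\beta_i\big(v_i(x_i)-g_i^\top x_i\big)-\mu_i^\top x_i-\nu_i\delta_i .
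\]
Over all bundles, each of the three terms is largest at $z_i^*$: the first because $g_i$ is a supergradient, and the others by \eqref{eq:slack}. Since $\pi$ is homogeneous of degree one,
\[
0=\pi(0)\le\pi(z_i^*)\qquad\text{and}\qquad 2\pi(z_i^*)=\pi(2z_i^*)\le\pi(z_i^*).
\]
Hence $\pi\le\pi(z_i^*)=0$, which is \eqref{eq:be}. The equality in \eqref{eq:be} says that $z_i^*$ costs $B_i$. The inequality says that no bundle of cost $B_i$ has utility above $u_i^*$. So $x_i^*\in D_i(p+\bar p_i^*)$.
\end{proof}

\subsection{Online Computation}\label{app:opic}
Here we use one standard fact. A finite concave function on a convex set is continuous and has a supergradient at every interior point \citep[Theorems~10.1 and~23.4]{rockafellar}.

\begin{proof}[Proof of Lemma~\ref{lem:taxed}]
For $s\in\R^m_+$, let $W(s)$ be the maximum of $F_{\bar p}$ over profiles with $\sum_ix_i\le s$. On this closed set $x$ is bounded, and $F_{\bar p}$ is upper semicontinuous, is finite at $(x,\delta)=(0,\one)$, and tends to $-\infty$ as $\|\delta\|\to\infty$. So the maximum is finite and attained.

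\emph{Maximizers are equilibria.} Let $z^*$ attain $W(\one)$, and write $u_i^*=u_i(z_i^*)>0$. The function $W$ is nondecreasing, and it is concave because $F_{\bar p}$ is. It therefore has a supergradient $p\ge0$ at $\one$. For every profile $z$, whether or not it lies in $Z$,
\[
F_{\bar p}(z)\le W\Big(\sum_ix_i\Big)\le F_{\bar p}(z^*)+p^\top\Big(\sum_ix_i-\one\Big).
\]
Taking $z=z^*$ gives $p^\top(\one-\sum_ix_i^*)=0$, so the market clears. Changing only the bundle of buyer $i$ then gives
\begin{equation}\label{eq:log}
B_i\log\frac{u_i(z_i)}{u_i^*}\le c_i(z_i)-c_i(z_i^*).
\end{equation}
Put $r=c_i(z_i^*)/B_i$ and $U=u_i^*e^{1-r}$. By \eqref{eq:log}, every bundle of utility $U$ costs at least $B_i$. By homogeneity, $B_iu_i(z_i)/U\le c_i(z_i)$ whenever $u_i(z_i)>0$. At $z_i^*$ this reads $e^{r-1}\le r$, which forces $r=1$ and $U=u_i^*$. Thus \eqref{eq:be} holds for all bundles of positive utility, and $x_i^*\in D_i(p+\bar p_i)$ with leftover money $\delta_i^*$, as before.

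\emph{Equilibria are maximizers.} Let $z^*$ be an equilibrium profile with base prices $p$. Then $c_i(z_i^*)=B_i$, and $u_i^*\ge B_i>0$ because the buyer may keep the whole budget. Let $u_i(z_i)>0$. If $c_i(z_i)\le0$, then the bundles $tz_i+(0,B_i-tc_i(z_i))$ for $t>0$ cost $B_i$ and have unbounded utility, which is impossible. So $c_i(z_i)>0$, and comparing $z_i^*$ with $B_iz_i/c_i(z_i)$ gives \eqref{eq:be}. Since $\log a\le a-1$, inequality \eqref{eq:log} follows. It is trivial when $u_i(z_i)\le0$. Summing it over buyers and using market clearing, we get for all $z\in Z$
\[
F_{\bar p}(z)-F_{\bar p}(z^*)\le p^\top\sum_i(x_i-x_i^*)=p^\top\Big(\sum_ix_i-\one\Big)\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
We have $F^*\le F(z^*)-\lambda^{*\top}(Ax^*-b)\le d(\lambda^*)=F^*$. So $z^*$ maximizes $F_{A^\top\lambda^*}$ on $Z$, and Lemma~\ref{lem:taxed} applies.
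\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opic}]
By Lemma~\ref{lem:taxed}, the convex function $d$ is finite everywhere, hence continuous. Let $z^t$ be the equilibrium profile of period $t$ and let $h^t=Ax^t-b$. Allocations are bounded, so $\|h^t\|\le G$ for a constant $G$. The lemma gives $d(\lambda^t)=F(z^t)-\lambda^{t\top}h^t$, while every optimal $\lambda^*$ satisfies $F^*\ge F(z^t)-\lambda^{*\top}h^t$. Hence $(\lambda^t-\lambda^*)^\top h^t\le F^*-d(\lambda^t)$. Projection onto $\Lambda$ does not increase the distance to $\lambda^*$, so
\begin{equation}\label{eq:step}
\|\lambda^{t+1}-\lambda^*\|^2\le\|\lambda^t-\lambda^*\|^2-2\gamma_t\big(d(\lambda^t)-F^*\big)+\gamma_t^2G^2 .
\end{equation}
Summing shows that $(\lambda^t)$ is bounded and that $\sum_t\gamma_t(d(\lambda^t)-F^*)<\infty$. As $\sum_t\gamma_t=\infty$, we get $\liminf_t d(\lambda^t)=F^*$, so some subsequence converges to an optimal $\lambda^\infty$. Applying \eqref{eq:step} with $\lambda^*=\lambda^\infty$ gives, for $t\ge s$,
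\[
\|\lambda^t-\lambda^\infty\|^2\le\|\lambda^s-\lambda^\infty\|^2+G^2\sum_{\tau\ge s}\gamma_\tau^2 .
\]
The right side tends to zero as $s\to\infty$ along the subsequence.
\end{proof}

\section{Examples}\label{app:examples}

\textbf{Clearing must refer to base prices.} Take one buyer with budget $1$, one item with $v(x)=4x$, and the constraint $x\le1/2$. The solution of \eqref{eq:eg} is $x^*=1/2$, $\delta^*=0$, with multipliers $p=0$ and $\lambda^*=2$. Half the item is unsold although $p+\bar p^*=2>0$. No other prices avoid this, since the buyer has no best bundle when $p+\bar p\le0$. So one cannot require an item to sell out whenever its price after tax is positive.

\medskip\noindent
\textbf{The multipliers must exist.} Take one buyer with budget $1$, two items with $v(y_1,y_2)=2y_2+\sqrt{y_1y_2}$, and the constraint $y_1=0$. The solution of \eqref{eq:eg} assigns the items $(0,1)$. Suppose they were demanded at some prices $q$, with leftover money $\delta$ and utility $u^*$. The last part of the proof of Lemma~\ref{lem:taxed} shows that any demanded bundle satisfies \eqref{eq:be} against all bundles of positive utility. Applied to $((\epsilon,1),\delta)$, this gives $\sqrt\epsilon/u^*\le q_1\epsilon$, which fails for small $\epsilon>0$. So no prices support this solution, and it has no multipliers.

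\end{document}
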